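\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tril}{\operatorname{tril}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp rounding error bounds for Green generators of inverses of band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse of a band matrix is a Green matrix. Boito and Eidelman gave a QR and an LU algorithm that compute its generators in linear time. Their experiments suggest a relative error of order $u\kappa$ for all matrix sizes, where $u$ is the unit roundoff and $\kappa$ is the condition number. We determine the worst case for real two-sided band matrices of fixed order $r$. Our upper bounds have constants independent of the size and hold whenever their right-hand sides are small.

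The error of the QR algorithm is $O(u\kappa^{3/2})$. This order is attained in floating-point arithmetic with explicitly formed Householder reflections for every $r$, and with a standard sequence of Givens rotations for $r\ge2$. For the LU algorithm with bounded growth and $r\ge2$ the sharp order is $u\kappa^2$. It is attained by matrices of size $O(\log\kappa)$ on which Gaussian elimination is exact. The bound $O(u\kappa)$ does hold for rotations if $r=1$, for LU if the matrix is positive definite, and for QR if it is run with one and a half times as many digits.
\end{abstract}

\section{Introduction}

The inverse of an $N\times N$ band matrix is usually full, but it is described by $O(N)$ parameters. This follows from the theorem of Asplund \cite{Asplund}, and quasiseparable generators \cite{EGH} are a convenient choice of parameters. Boito and Eidelman \cite{BE} compute such generators for a band matrix $A$ of order $r$ with linear complexity, starting from either a QR or an LU factorization. They later used this representation to obtain decay bounds \cite{BE2}.

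The generators describe the matrix $\gr(A^{-1})=\tril(A^{-1},r-1)$, which we call the Green part of the inverse. If $\widehat X$ is the matrix defined by the computed generators, the accuracy is measured in \cite[Section 6]{BE} by
\begin{equation}\label{err}
\err=\frac{\|\widehat X-\gr(A^{-1})\|}{\|\gr(A^{-1})\|},
\end{equation}
in the spectral norm. In those tests the error of the QR algorithm is consistent with $u\kappa$, where $\kappa=\|A\|\,\|A^{-1}\|$, and shows no growth with $N$. The LU algorithm is accurate in the tests in which Gaussian elimination is. We ask whether these observations hold for all band matrices.

The classical analysis of matrix inversion \cite{DH,Higham} does not decide this. The algorithms do not solve a triangular system for each column: one short recursion serves all columns, and its errors spread along both rows and columns. Moreover, the usual constants for QR factorization grow with $N$, and so does the norm of triangular truncation \cite{KP}.

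For tridiagonal matrices, reliable computation with the structure of the inverse is studied in \cite{Dhillon,KW} and, with Givens rotations, in \cite{BGT,Hargreaves}. Dopico, Olshevsky and Zhlobich \cite{DOZ} analyze two QR solvers for a class of quasiseparable matrices of order one and show that only one is backward stable. Xi and Xia \cite{XX} obtain bounds with logarithmic dependence on $N$ for hierarchical algorithms. The LU recursion considered here is the band case of the selected inversion formulas of \cite{TFC,ET}, whose accuracy is examined experimentally in \cite{JLY}. We know of no earlier error analysis of the algorithms of \cite{BE} for general $r$.

We prove bounds $\err\le Cu\kappa^\theta$, valid when $u\kappa^\theta$ is small, with the following exponents. The constants depend only on $r$ and, where it appears, on $M$.
\begin{center}
\begin{tabular}{llll}
Algorithm & Order & $\theta$ & Attained\\ \hline
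QR, reflections & $r\ge1$ & $3/2$ & Theorem \ref{lowQR}\\
QR, rotations & $r\ge2$ & $3/2$ & Theorem \ref{lowQR}\\
QR, rotations & $r=1$ & $1$ & \\
QR, internal precision $u^{3/2}$ & $r\ge1$ & $1$ & \\
LU, $\|L\|\,\|R\|\le M\|A\|$ & $r\ge2$ & $2$ & Theorem \ref{lowLU}\\
LU, $\|L\|\,\|R\|\le M\|A\|$ & $r=1$ & $1$ & \\
LU, $A$ symmetric positive definite & $r\ge1$ & $1$ &
\end{tabular}
\end{center}
The lower bounds concern actual rounding to nearest, for the implementations specified in Sections \ref{sec:alg} and \ref{sec:ex}. For QR we prove more precisely the bound $Cu\kappa\sqrt{\min(N,\kappa)}$. Thus the QR algorithm is forward stable in the usual sense, which allows a power of $N$, although the extra factor cannot be dropped. The LU algorithm is not forward stable even in that sense, and even when the factorization is exact and has no growth.

Section \ref{sec:green} shows that the conditioning of the Green part does not depend on $N$. Section \ref{sec:alg} states the algorithms and reduces their error to a residual. The upper bounds are proved in Section \ref{sec:QR} for QR and in Section \ref{sec:LU} for LU. Section \ref{sec:ex} contains the examples that attain them.

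\section{Band and Green matrices, the Green part}\label{sec:green}

All matrices are real, $N>r\ge1$, and index ranges are cut to $1,\dots,N$. The letters $C$ and $c$ denote positive constants that depend only on $r$ and may change from line to line. A quantity is called {\it small} if it is at most a sufficiently small such constant.

A matrix $A$ is {\it lower band of order $r$} if $A(i,j)=0$ for $i-j>r$, and {\it band of order $r$} if this also holds for $A^T$. We use the following half of the Asplund theorem \cite{Asplund}: if $A$ is invertible and lower band of order $r$, then
\begin{equation}\label{asp}
\operatorname{rank}A^{-1}(k:N,1:k+r-1)\le r,\qquad k=1,\dots,N.
\end{equation}

The matrix $\tril(X,l)$ keeps the entries of $X$ with $j-i\le l$, and $\gr(X)=\tril(X,r-1)$. Let $\Pi_k$ be the orthogonal projection on the coordinates $j\le k+r-1$, so that row $k$ of $\gr(X)$ is $X(k,:)\Pi_k$. The last row of $A^{-1}$ belongs entirely to the Green part. Hence
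\begin{equation}\label{one}
\|A\|\,\|\gr(A^{-1})\|\ge1 .
\end{equation}

Set $r_k=\min(r,N-k+1)$. {\it Green generators} are matrices $p(k)$, $a(k)$, $q(k)$ of sizes $1\times r_k$, $r_{k+1}\times r_k$, $r\times1$, where $q(k)$ is absent for $k>N-r$. They define a matrix $X=\gr(X)$ by
\begin{equation}\label{gen}
X(k,:)=p(k)Q_k,\qquad Q_1=[\,I_r\ \ 0\,],\qquad Q_{k+1}=a(k)Q_k+q(k)e_{k+r}^T .
\end{equation}
With $a_{ik}=a(i-1)\cdots a(k)$ and $a_{kk}=I$ we have
\begin{equation}\label{proj}
Q_i\Pi_k=a_{ik}Q_k,\qquad i\ge k .
\end{equation}

Triangular truncation is bounded on rank-structured matrices, independently of $N$. For integral operators this is due to Chen \cite[Theorem 1.2]{Chen}, who obtains the sharp constant, twice the rank. We include a short proof of the matrix version that we need, with a weaker constant. The use of a parameter followed by polynomial extrapolation is borrowed from Culiuc and Treil \cite{CT}.

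\begin{lemma}\label{trunc}
Let $l$ and $\rho\ge1$ be integers. If $\operatorname{rank}X(k:N,1:k+l)\le\rho$ for all $k$, then $\|\tril(X,l)\|\le6\rho^{3/2}\|X\|$.
\end{lemma}

{\em Proof.} In this proof $\Pi_k$ projects on the coordinates $j\le k+l$. Let $\|X\|=1$. Let $M_k$ be $X\Pi_k$ with its first $k-1$ rows set to zero, and let $h_k=X(k,:)\Pi_k$. For a unit vector $v$ and $s>0$ set
$$
m_k=\min_w\big(\|M_k(v-w)\|^2+\|w\|^2/s\big).
$$
The minimizer satisfies $v-w_k=(I+sM_k^TM_k)^{-1}v$ and $w_k=\Pi_kw_k$. Using $w_k+(\Pi_{k+1}-\Pi_k)v$ as a trial vector for $m_{k+1}$, we get
$$
m_{k+1}\le m_k-|h_k(v-w_k)|^2+\|(\Pi_{k+1}-\Pi_k)v\|^2/s .
$$
Since $m_1\le\|\Pi_1v\|^2/s$ and $m_{N+1}=0$, it follows that
$$
\sum_k|h_k(I+sM_k^TM_k)^{-1}v|^2\le1/s .
$$
The row $h_k$ lies in the row space of $M_k$. So the expression inside the modulus equals $\pi_k(s)/\prod_i(1+s\sigma_i^2)$, where $\sigma_i\le1$ are the nonzero singular values of $M_k$, and $\pi_k$ is a polynomial of degree less than $\rho$ with $\pi_k(0)=h_kv$. For $s\le1/\rho$ the denominator is at most $3$.

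Hence, for a unit vector $y$, the polynomial $\psi(\tau)=\tau\sum_ky_k\pi_k(\tau^2)$ is bounded by $3$ on $|\tau|\le\rho^{-1/2}$. Its degree is less than $2\rho$, and Bernstein's inequality gives $|y^T\tril(X,l)v|=|\psi'(0)|\le6\rho^{3/2}$. $\hfill\Box$

The Green part can be much smaller than the whole inverse. Nevertheless, its relative condition number under lower band perturbations is at most $C\kappa$.

\begin{lemma}\label{cond}
Let $A$ and $E$ be lower band of order $r$, with $A$ invertible and $\|A^{-1}\|\,\|E\|$ small. Then
$$
\|\gr((A+E)^{-1})-\gr(A^{-1})\|\le C\|A^{-1}\|\,\|E\|\,\|\gr(A^{-1})\| .
$$
\end{lemma}

{\em Proof.} Write $B=A^{-1}=B_-+B_+$ with $B_-=\gr(B)$, and split $B'=(A+E)^{-1}$ in the same way. The entries of $B_+$ and $B'_+$ lie in $j-i\ge r$, and those of $E$ lie in $j-i\ge-r$. Hence $\gr(B'_+EB_+)=0$. From $B-B'=B'EB$ we obtain
$$
B_--B'_-=\gr(Z),\qquad Z=B'_-EB+B'_+EB_- .
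$$
By (\ref{asp}), Lemma \ref{trunc} applies to $Z$ with $\rho=2r$. It also gives $\|B'_+\|\le C\|B'\|\le C\|B\|$. Therefore
$$
\|B_--B'_-\|\le C\|B\|\,\|E\|\,(\|B_-\|+\|B'_-\|).
$$
It remains to insert $\|B'_-\|\le\|B_-\|+\|B_--B'_-\|$. $\hfill\Box$

\section{The inversion of band matrices}\label{sec:alg}

\subsection{The transform and the recursion}

From now on $A$ is an invertible band matrix of order $r$. The algorithms of \cite[Theorems 4.4 and 5.8]{BE} have the following common form. We treat the trailing $r\times r$ block by the same recursions with decreasing sizes, as in \cite[Theorem 4.3]{BE}.

\begin{algorithm}\label{alg}
1. Set $Y_1=A(1:r,:)$. For $k=1,\dots,N$ let $W_k$ be $Y_k$ with the row $A(k+r,:)$ appended, if this row exists. Choose an invertible $G_k$ with $G_kW_k(:,k)=x_ke_1$, and compute the partitions
$$
G_kW_k=\begin{bmatrix}R(k,:)\\Y_{k+1}\end{bmatrix},\qquad
G_k=\begin{bmatrix}p_G(k)&d(k)\\a(k)&q(k)\end{bmatrix}.
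$$
Here $R(k,k)=x_k$, the annihilated entries are set to zero, and $d(k),q(k)$ are absent for $k>N-r$.

2. Start with an empty matrix $t_{N+1}$. For $k=N,\dots,1$ compute
\begin{equation}\label{rec}
V_k=t_{k+1}a(k),\qquad p(k)=\big(p_G(k)-R(k,k+1:k+w)V_k\big)/x_k ,
\end{equation}
and let $t_k$ consist of the first $w$ rows of $\begin{bmatrix}p(k)\\V_k\end{bmatrix}$.
\end{algorithm}

In the QR algorithm $G_k$ is orthogonal and $w=2r$. In the LU algorithm $G_k=\left[\begin{smallmatrix}1&0\\-f_k&I\end{smallmatrix}\right]$ and $w=r$. In both cases $W_k$ is supported in the columns $k,\dots,k+2r$, and $R$ is upper triangular with bandwidth $w$.

We use binary floating-point arithmetic with unit roundoff $u$. Each operation is rounded to nearest, and there is no overflow or underflow. The symbols $R,Y_k,W_k,V_k,t_k,x_k,f_k,p(k)$ denote computed quantities. The matrix $\widehat X$ in (\ref{err}) is defined exactly by the computed generators through (\ref{gen}).

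{\bf Remark.} In \cite{BE} the last $r$ rows are described by one $r\times r$ generator, which is our $t_{N-r+1}$. By (\ref{Vqr}) and (\ref{Vlu}) below, this convention changes none of the bounds.

\subsection{The residual}

Let $\tilde G_k$ be the $N\times N$ matrix that acts as $G_k$ on the coordinates $k,\dots,k+r$ and as the identity on the others. Set
$$
H_{mk}=\tilde G_{m-1}\cdots\tilde G_k,\qquad G=H_{N+1,1}.
$$
By induction, the rows $k,\dots,k+r-1$ of $H_{k1}$ form $Q_k$, and the later rows are rows of the identity. So $\gr(G)$ has the generators $p_G,a,q$, as in \cite[Lemma 3.1]{BE}. Column $j$ of $G^{-1}$ is $\tilde G_1^{-1}\cdots\tilde G_j^{-1}e_j$. Thus $G^{-1}$ is lower band of order $r$, and so is $G^{-1}R$ for every upper triangular $R$.

\begin{lemma}\label{res}
Let $R$ be invertible and upper triangular. Let $X$ have the generators $p,a,q$, where $a,q$ are taken from the $G_k$ and $p$ is arbitrary. Set $F=\gr(RX-G)$. Then
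\begin{equation}\label{Frow}
F(k,:)=\Big(\sum_{i\ge0}R(k,k+i)p(k+i)a_{k+i,k}-p_G(k)\Big)Q_k
\end{equation}
and $\|X-\gr(R^{-1}G)\|\le C\|R^{-1}F\|$.
\end{lemma}

{\em Proof.} Formula (\ref{Frow}) follows from (\ref{proj}). For upper triangular $S$ we have $\gr(SZ)=\gr(S\gr(Z))$ for all $Z$. Hence $X-\gr(R^{-1}G)=\gr(R^{-1}F)$. By (\ref{proj}) and (\ref{asp}), Lemma \ref{trunc} applies to $R^{-1}F$ with $\rho=2r$. $\hfill\Box$

\section{The QR algorithm}\label{sec:QR}

\subsection{Band matrices of any order}

Let $\widehat G_k$ be the computed transforms. We assume that there are exactly orthogonal matrices $G_k$ such that
\begin{equation}\label{model}
\begin{gathered}
\|\widehat G_k-G_k\|\le Cu,\qquad
\begin{bmatrix}R(k,:)\\Y_{k+1}\end{bmatrix}=G_k(W_k+E_k),\\
\|E_k(:,j)\|\le Cu\|W_k(:,j)\|\quad\mbox{for all }j.
\end{gathered}
\end{equation}
This holds for Householder reflections and for Givens rotations, whether they are applied in factored form or formed explicitly \cite[Chapter 19]{Higham}. In this section $p_G,a,q,Q_k,H_{mk}$ refer to the exactly orthogonal $G_k$. In particular $\|a(k)\|\le1$ and $Q_kQ_k^T=I$.

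Let $A_k$ be the matrix with the rows $R(1:k-1,:)$, $Y_k$, $A(k+r:N,:)$. Thus $A_1=A$ and $A_{N+1}=R$. By (\ref{model}), for $k\le m$,
\begin{equation}\label{back}
A_m=H_{mk}(A_k+\Delta_{mk}),\qquad
\Delta_{mk}=\sum_{j=k}^{m-1}H_{jk}(j:j+r,:)^TE_j .
\end{equation}
Each column changes in at most $2r+1$ steps. So all columns of all $A_k$ have norm at most $C\|A\|$, and $\|E_j\|\le Cu\|A\|$. Since $E_j$ is supported in the columns $j,\dots,j+2r$, the stacked matrix $\col(E_j)$ also has norm at most $Cu\|A\|$. Writing the sum in (\ref{back}) as a product of two stacked matrices, we get
\begin{equation}\label{Delta}
\|\Delta_{mk}\|\le Cu\sqrt{m-k}\,\|A\|,\qquad
\|\Delta_{m1}\|\le Cu\big(1+\|\col(Q_j)_{j<m}\|\big)\|A\| .
\end{equation}

The next lemma shows that the transforms forget their past after $O(\kappa)$ steps. This is related to the decay of the inverse \cite{DMS}, but it has to be proved for the computed transforms, whose backward error is not a band matrix. Set
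$$
\nu=\min(N,\kappa),\qquad \ell=\min\big(N,\;2r+\lceil8r(r+1)\kappa\rceil\big)\le C\nu .
$$

\begin{lemma}\label{mem}
If $u\kappa\sqrt\nu$ is small, then
\begin{equation}\label{decay}
\|a_{ij}\|\le2^{-\lfloor(i-j)/\ell\rfloor}\quad(1\le j\le i\le N),\qquad
\|\col(Q_j)_{j\le N}\|\le2\sqrt\ell .
\end{equation}
In exact arithmetic (\ref{decay}) holds for every invertible band matrix of order $r$.
\end{lemma}

{\em Proof.} By (\ref{proj}) we have $Q_iQ_j^T=a_{ij}$ for $i\ge j$. So, by summing over block diagonals, the first inequality for all $i\le k$ implies
\begin{equation}\label{part}
\|\col(Q_j)_{j\le k}\|^2\le4\ell .
\end{equation}
It therefore suffices to prove that $\|a_{k+\ell,k}\|\le1/2$ for $1\le k\le N-\ell$. We may assume $\ell<N$, and we use induction on $k$. The claim for the smaller indices gives (\ref{part}). Then (\ref{Delta}) gives $\|\Delta_{k1}\|\,\|A^{-1}\|\le Cu\kappa\sqrt\ell\le1/2$, and so $\|A_k^{-1}\|\le2\|A^{-1}\|$.

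Let $m=k+\ell$ and $S=H_{mk}(m:m+r-1,:)$. Let $v$ contain a unit vector $\xi$ in the positions $k,\dots,k+r-1$ and zeros elsewhere, and set $z=A_k^{-1}v$. Then
$$
SA_kz=Sv=a_{mk}\xi,\qquad S(A_k+\Delta_{mk})=Y_m .
$$
Let $\Phi=\diag(\varphi_j)$, where $\varphi_j=0$ for $j\le k+2r$, $\varphi_j=1$ for $j\ge m$, and $\varphi_j$ is linear in between. Since $Y_m(I-\Phi)=0$, we obtain
$$
a_{mk}\xi=SA_k\Phi z-S\Delta_{mk}(I-\Phi)z .
$$
The matrix $A_k-A$ is supported in the first $k+r-1$ rows and the first $k+2r-1$ columns. Hence $A_k\Phi=A\Phi$ and $\Phi Az=\Phi A_kz=\Phi v=0$. It follows that $A_k\Phi z=(A\Phi-\Phi A)z$. Summing over diagonals gives $\|A\Phi-\Phi A\|\le r(r+1)\|A\|/(\ell-2r)$. Together with (\ref{Delta}) this yields
$$
\|a_{mk}\xi\|\le2\kappa\Big(\frac{r(r+1)}{\ell-2r}+Cu\sqrt\ell\Big)\le\frac14+Cu\kappa\sqrt\ell\le\frac12 .
$$
For exact arithmetic take $u=0$. $\hfill\Box$

Such generators are not very sensitive to perturbations.

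\begin{lemma}\label{pert}
Let $X$ have generators $p,a,q$ that satisfy $Q_kQ_k^T=I$ and (\ref{decay}). Let $\widehat X$ have generators with
$$
\|\hat a(k)-a(k)\|\le\eps,\quad\|\hat q(k)-q(k)\|\le\eps,\quad\|\hat p(k)-p(k)\|\le\eps\|p(k)\|,
$$
where $\eps\ell\le1/4$. Then $\|\widehat X-X\|\le17\eps\ell\|X\|$.
\end{lemma}

{\em Proof.} Set ${\bf Q}=\col(Q_k)$ and ${\bf p}=\diag(p(k))$, and let ${\bf a}$ be the block subdiagonal matrix with the blocks $a(k)$. Then (\ref{gen}) reads $X={\bf pQ}$ and $(I-{\bf a}){\bf Q}={\bf q}$, where ${\bf q}$ stacks $Q_1$ and the blocks $q(k)e_{k+r}^T$. The lower triangular matrix $T=(I-{\bf a})^{-1}$ has the blocks $a_{ij}$, so $\|T\|\le2\ell$. We have
$$
\widehat{\bf Q}-{\bf Q}=TZ,\qquad Z=(\hat{\bf a}-{\bf a})\widehat{\bf Q}+\hat{\bf q}-{\bf q},\qquad\|Z\|\le\eps(\|\widehat{\bf Q}\|+1).
$$
Hence $\|\widehat{\bf Q}\|\le5\sqrt\ell$ and $\|Z\|\le6\eps\sqrt\ell$.

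Let $P_k=\col(p(i)a_{ik})_{i\ge k}$. Since $P_kQ_k=X(k:N,:)\Pi_k$, we have $\|p(k)\|\le\|P_k\|\le\|X\|$. For $i\ge j$, the $(i,j)$ block of $({\bf p}T)^T{\bf p}T$ is $P_i^TP_ia_{ij}$. Therefore $\|{\bf p}T\|\le2\sqrt\ell\,\|X\|$. The claim follows from $\widehat X-X=(\hat{\bf p}-{\bf p})\widehat{\bf Q}+{\bf p}TZ$. $\hfill\Box$

\begin{theorem}\label{upQR}
Let $A$ be an invertible band matrix of order $r$, and assume (\ref{model}). If $u\kappa\sqrt{\min(N,\kappa)}$ is small, then the QR algorithm does not break down and
$$
\err\le Cu\kappa\sqrt{\min(N,\kappa)}\le Cu\kappa^{3/2}.
$$
\end{theorem}

{\em Proof.} Set $B_-=\gr(A^{-1})$. By (\ref{back}), (\ref{Delta}) and Lemma \ref{mem}, the lower band matrix $G^TR$ differs from $A$ by at most $Cu\sqrt\ell\,\|A\|$. Hence $R$ is invertible, $\|R^{-1}\|\le2\|A^{-1}\|$, and Lemma \ref{cond} gives
\begin{equation}\label{st1}
\|\gr(R^{-1}G)-B_-\|\le Cu\kappa\sqrt\ell\,\|B_-\| .
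\end{equation}

Let $X$ be defined by the computed rows $p(k)$ and the exact blocks $a(k),q(k)$. Then $\|p(k)\|=\|X(k,:)\|\le\|X\|$. Row $i$ of $V_k$ arises from $p(k+i)$ by $i\le2r$ rounded multiplications by matrices $\hat a(j)$. So
\begin{equation}\label{Vqr}
\|V_k(i,:)-p(k+i)a_{k+i,k}\|\le Cu\|X\| .
\end{equation}
Insert this in (\ref{rec}), and take into account the rounding errors in that formula and the error in $p_G(k)$. We find that the bracket in (\ref{Frow}) has norm at most $Cu(1+\|A\|\,\|X\|)$. By (\ref{one}) and (\ref{decay}),
$$
\|F\|\le Cu\sqrt\ell\,\|A\|\,(\|B_-\|+\|X\|).
$$
Lemma \ref{res} and (\ref{st1}) give $\|X-B_-\|\le Cu\kappa\sqrt\ell\,(\|B_-\|+\|X\|)$. As $u\kappa\sqrt\ell$ is small,
\begin{equation}\label{st2}
\|X-B_-\|\le Cu\kappa\sqrt\ell\,\|B_-\| .
\end{equation}
Finally, Lemma \ref{pert} with $\eps=Cu$ gives $\|\widehat X-X\|\le Cu\kappa\|X\|$. $\hfill\Box$

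The last step shows that storing the generators costs only $Cu\kappa$. The additional factor can therefore be removed while keeping linear complexity.

\begin{cor}\label{extra}
Run the QR algorithm with a unit roundoff $u'\le u^{3/2}$, and round the resulting generators to precision $u$. If $u\kappa$ is small, then $\err\le Cu\kappa$.
\end{cor}

{\em Proof.} We have $u'\kappa^{3/2}\le(u\kappa)^{3/2}\le u\kappa$. Apply (\ref{st2}) with $u'$ in place of $u$, and then Lemma \ref{pert} with $\eps=Cu$. $\hfill\Box$

\subsection{Tridiagonal matrices}

For $r=1$ rotations need no extra precision, because the computed cosine and sine both have relative errors $O(u)$ \cite[Section 19.6]{Higham}.

\begin{theorem}\label{tri}
Let $r=1$ and let the transforms be Givens rotations. If $u\kappa$ is small, then $\err\le Cu\kappa$.
\end{theorem}

{\em Proof.} Let $(y_k,z_k)=Y_k(k:k+1)$, and let $c_k,s_k$ be the exact cosine and sine for the pair $y_k$, $A(k+1,k)$. With relative errors $\alpha_k,\beta_k,\gamma_k=O(u)$ we have
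\begin{align*}
y_{k+1}&=c_kA(k+1,k+1)(1+\alpha_k)-s_kz_k(1+\beta_k),\\
z_{k+1}&=c_kA(k+1,k+2)(1+\gamma_k).
\end{align*}
Define $\tilde A$ by multiplying $A(k+1,k+1)$ by $1+\alpha_k$, and $A(k,k+1)$ by $(1+\gamma_{k-1})(1+\beta_k)$, where $\gamma_0=0$. By induction, the exact algorithm applied to $\tilde A$ produces the pairs $(y_k,z_k(1+\beta_k))$ and the same rotations. Hence $G\tilde A=\tilde R$ is triangular with bandwidth $2$, and $\|R-\tilde R\|\le Cu\|A\|$. The exact case of Lemma \ref{mem}, applied to $\tilde A$, gives (\ref{decay}) with $\ell\le C\kappa$.

All generators are scalars, so the errors in $V_k$ and $p_G(k)$ are relative errors. After division by the error factor of $p_G(k)$, formula (\ref{rec}) becomes
$$
\sum_{i=0}^2R'(k,k+i)p(k+i)a_{k+i,k}=p_G(k),\qquad|R'-R|\le Cu|R| .
$$
Let $X$ be as in the proof of Theorem \ref{upQR}. Lemma \ref{res} gives $X=\gr((G^TR')^{-1})$, and $\|G^TR'-A\|\le Cu\|A\|$. It remains to apply Lemmas \ref{cond} and \ref{pert}. $\hfill\Box$

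\section{The LU algorithm}\label{sec:LU}

Now $G_k$ contains the computed multipliers $f_k$, and $L$ is the unit lower triangular band matrix formed from them. Then $G=L^{-1}$ exactly, and $p_G(k)=e_1^T$. The first column of $a(k)$ is $-f_k$, and its other columns are coordinate vectors. The standard analysis of elimination \cite[Theorem 9.3]{Higham}, with sums of at most $r+1$ terms, gives
\begin{equation}\label{ge}
LR=A+E,\qquad|E|\le Cu|L|\,|R| .
\end{equation}
The error of the algorithm is governed by the product of the condition numbers of the two factors.

\begin{theorem}\label{upLU}
Let $A$ be an invertible band matrix of order $r$ whose computed pivots are nonzero. Let $D$ be any invertible diagonal matrix, and set $\chi=\kappa(LD)\,\kappa(D^{-1}R)$. If $u\chi$ is small, then the LU algorithm satisfies $\err\le Cu\chi$.
\end{theorem}

{\em Proof.} Write $D=\diag(D_k)$, $L_D=LD$, $R_D=D^{-1}R$, $\lambda=\|L_D\|$, $\mu=\|R_D\|$ and $X=\widehat X$. Let $J_k$ be the range $k:k+r-1$. The matrix $H_{k1}L$ is $L$ with its first $k-1$ columns replaced by those of the identity. Therefore
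\begin{equation}\label{Qlu}
Q_k=L_D(J_k,J_k)\,L_D^{-1}(J_k,:),\quad Q_k(:,J_k)=I,\quad Q_k(1,:)=D_kL_D^{-1}(k,:).
\end{equation}

Let $\tau$ be the largest modulus of an entry of any $p(k)$ or $V_k$. Only the first column of $V_k$ is subject to rounding, so
$$
V_k=t_{k+1}a(k)+\delta_ke_1^T,\qquad\|\delta_k\|\le Cu\tau\|f_k\|\le Cu\tau\lambda/|D_k| .
$$
By (\ref{proj}) and (\ref{Qlu}) we get $V_kQ_k=t_{k+1}Q_{k+1}\Pi_k+\delta_kD_kL_D^{-1}(k,:)$. Applying this identity $i\le r$ times gives
\begin{equation}\label{Vlu}
V_k(i,:)Q_k=X(k+i,:)\Pi_k+\psi_{ki}L_D^{-1}(J_k,:),\qquad\|\psi_{ki}\|\le Cu\tau\lambda .
\end{equation}
Restrict (\ref{Vlu}) to the columns $J_k$, and note that $p(k)=X(k,J_k)$. It follows that $\tau\le\|X\|+Cu\chi\tau$, and so $\tau\le2\|X\|$.

The second formula in (\ref{rec}) gives
$$
x_kp(k)+R(k,k+1:k+r)V_k=e_1^T+g_k,\qquad\|g_k\|\le Cu\tau\|R(k,:)\|,
$$
and $\|R(k,:)\|\le|D_k|\mu$. Multiply by $Q_k$ and use (\ref{Qlu}), (\ref{Vlu}). We obtain $F=\gr(RX-G)=D\Psi L_D^{-1}$, where row $k$ of $\Psi$ is supported in $J_k$ and has norm at most $Cu\tau\lambda\mu$. Since $\Psi$ is a band matrix, $\|\Psi\|\le Cu\tau\lambda\mu$. By Lemma \ref{res},
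$$
\|X-\gr((LR)^{-1})\|\le C\|R_D^{-1}\Psi L_D^{-1}\|\le Cu\chi\|X\| .
$$
Moreover, (\ref{ge}) gives $\|E\|\le Cu\lambda\mu$, so that $\|(LR)^{-1}\|\,\|E\|\le Cu\chi$. Lemma \ref{cond}, applied to $LR$ and $-E$, yields
$$
\|\gr(A^{-1})-\gr((LR)^{-1})\|\le Cu\chi\|\gr((LR)^{-1})\| .
$$
Since $u\chi$ is small, the last two estimates imply the claim. $\hfill\Box$

\begin{cor}\label{growth}
Assume that the computed pivots are nonzero and that $\|L\|\,\|R\|\le M\|A\|$, where $M\ge1$. If $uM^2\kappa^2$ is small, then $\err\le CuM^2\kappa^2$. If $r=1$ and $uM\kappa$ is small, then $\err\le CuM\kappa$.
\end{cor}

{\em Proof.} By (\ref{ge}) we have $\|(LR)^{-1}\|\le2\|A^{-1}\|$. The identities $L^{-1}=R(LR)^{-1}$ and $R^{-1}=(LR)^{-1}L$ give $\chi\le4M^2\kappa^2$ for $D=I$. For $r=1$ the argument in the proof of Theorem \ref{tri} gives $\widehat X=\gr((LR')^{-1})$ with $|R'-R|\le Cu|R|$, and Lemma \ref{cond} applies. $\hfill\Box$

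For an exact Cholesky factorization $\chi=\kappa$. The computed factors are not exactly symmetric, but this does no harm.

\begin{cor}\label{spd}
If $A$ is symmetric positive definite and $u\kappa$ is small, then the LU algorithm does not break down and $\err\le Cu\kappa$.
\end{cor}

{\em Proof.} Let $A=SS^T$ be the Cholesky factorization. Suppose first that
\begin{equation}\label{boot}
\mbox{all }x_k>0\quad\mbox{and}\quad\|L_D\|\,\|R_D\|\le10\|A\|\ \mbox{ for }D=\diag(\sqrt{x_k}).
\end{equation}
Then $K=S^{-1}ES^{-T}$ satisfies $\|K\|\le Cu\kappa$. We have $I+K=\Lambda\Upsilon$, where $\Lambda=S^{-1}L_D$ and $\Upsilon=R_DS^{-T}$ are lower and upper triangular with the same positive diagonal. Consider the identity
$$
\Lambda^{-1}K=\Upsilon-\Lambda^{-1}.
$$
The submatrices of $\Lambda^{-1}=L_D^{-1}S$ strictly below the diagonal have rank at most $2r$. By Lemma \ref{trunc} with $l=-1$, applied to $\Lambda^{-1}K$, the strictly lower part of $\Lambda^{-1}$ has norm at most $C\|\Lambda^{-1}\|\,\|K\|$. A diagonal entry $\delta$ of $\Lambda$ satisfies $|\delta-1/\delta|\le\|\Lambda^{-1}\|\,\|K\|$, so $1/\delta\le1+\|\Lambda^{-1}\|\,\|K\|$. Hence $\|\Lambda^{-1}\|\le2$, and by transposition $\|\Upsilon^{-1}\|\le2$. From $I+K=\Lambda\Upsilon$ we then get $\|\Lambda\|,\|\Upsilon\|\le3$. Thus (\ref{boot}) implies
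\begin{equation}\label{boot2}
\|L_D\|\,\|R_D\|\le9\|A\|,\qquad x_k\ge\|L_D^{-1}\|^{-2}\ge\frac1{4\|A^{-1}\|},\qquad\chi\le36\kappa .
\end{equation}

To prove (\ref{boot}), multiply all relative rounding errors of the elimination by $\theta\in[0,1]$, taking as zero those that would follow a breakdown. The bound (\ref{ge}) remains valid. The set of $\theta$ for which (\ref{boot}) holds contains $0$. By (\ref{boot2}) and continuity it is open and closed, so it contains $1$. Now apply Theorem \ref{upLU}. $\hfill\Box$

\section{Worst-case examples}\label{sec:ex}

We report no machine experiments; the rounding errors in the following examples are followed analytically. Both examples use a perturbation of $A$ that is much larger than $u$ but disappears in a rounding.

{\bf Example 1.} Consider two implementations of the QR algorithm, where $b=W_k(:,k)$.
\begin{itemize}
\item[(H)] The reflection $I-\beta vv^T$, with $v$ proportional to $b+\operatorname{sign}(b_1)\|b\|e_1$, is formed by computing $\beta vv^T$ and subtracting it from $I$. It is then multiplied by $W_k$.
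\item[(G)] Rotations in the planes $(1,2),\dots,(1,r+1)$ are applied in this order. Each makes the pivot positive, and is omitted if the entry to be annihilated is zero.
\end{itemize}

\begin{theorem}\label{lowQR}
Let $r\ge1$ in case (H) and $r\ge2$ in case (G). For every power $n$ of $4$ with $C\le n\le cu^{-2/3}$ there is a band matrix of order $r$ and of size less than $2n$, with floating-point entries, such that
$$
cn\le\kappa\le Cn,\qquad\err\ge cu\kappa^{3/2}.
$$
\end{theorem}

{\em Proof.} Set $\eta=n^{-1/2}$, $h=u/\eta$ and $m=n/2$. The quantities $\eta$ and $hn$ are small.

1. {\it The matrices.} Let $T$ be the $n\times n$ lower bidiagonal matrix with ones below the diagonal and with the diagonal $\eta,d_2,\dots,d_n$. We shall have $|d_j-1|\le2/n$ for all $j\ge2$, and $d_j=1$ for $j>m$. With $d_1=\eta$,
\begin{equation}\label{Tinv}
T^{-1}(i,j)=(-1)^{i-j}/(d_j\cdots d_i),\qquad i\ge j.
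\end{equation}
These entries have moduli of order $1$ for $j\ge2$ and of order $\sqrt n$ for $j=1$. Hence $cn\le\|T^{-1}\|\le Cn$.

In case (H) let $A=T$. In case (G) let $N=2n-1$, set
$$
A(2i-1,2j-1)=T(i,j),\qquad A(2j,2j-1:2j+1)=[\,\eta\ \ 1\ \ 1\,],
$$
and let all other entries be zero. Listing the odd indices first turns this matrix into $\left[\begin{smallmatrix}T&0\\ *&I\end{smallmatrix}\right]$. In both cases $T^{-1}$ is a submatrix of $A^{-1}$, and $cn\le\kappa\le Cn$.

2. {\it One stage of the factorization.} Stage $j$ means step $k=j$ in case (H), and the two steps $k=2j-1$ and $k+1$ in case (G). At its start the first row of $Y_k$ is $y_je_k^T$, with $y_1=\eta$, and the other rows are unchanged rows of $A$. The description below shows that this form is preserved. Suppose that $\eta/2\le y_j\le2\eta$, and put $\gamma(y)=y/\sqrt{1+y^2}$. We use the fact that floating-point numbers of modulus at least $1/2$ belong to $u\mathbb Z$.

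In case (H) we have $\widehat G_j=\widehat H_j\oplus I$, where $\widehat H_j$ depends only on $y_j$ and
$$
\widehat H_j=\frac1{\sqrt{1+y_j^2}}\begin{bmatrix}-y_j&-1\\-1&y_j\end{bmatrix}+O(u).
$$
The four nonzero entries of $\beta vv^T$ are close to $1$. So the subtraction from $I$ is exact, and $\widehat H_j$ has entries in $u\mathbb Z$. The number $y_{j+1}$ is the rounded product $\widehat H_j(2,2)d_{j+1}$.

In case (G) only three rows take part. Step $k$ uses two rotations, which depend only on $y_j$. Their cosines and sines satisfy $c_1/s_1=y_j/\eta$ and $c_2/s_2=(y_j^2+\eta^2)^{1/2}$. The step transforms
$$
\begin{bmatrix}y_j&0&0\\\eta&1&1\\1&0&d_{j+1}\end{bmatrix}
\ \mbox{ into }\ \begin{bmatrix}x_k&*\\0&Z_j\end{bmatrix},\quad
Z_j=\begin{bmatrix}c_1&c_1\\-s_1s_2&c_2d_{j+1}-s_1s_2\end{bmatrix}+O(u).
$$
If $y_j=\eta+O(u)$, the entries of $Z_j$ have moduli close to $1/\sqrt2$, so they lie in $u\mathbb Z$. Step $k+1$ triangularizes $Z_j$ by one rotation. This rotation and $y_{j+1}$ depend only on $Z_j$, and $c_1c_2/(c_1^2+s_1^2s_2^2)^{1/2}=\gamma(y_j)$.

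Thus in both cases
\begin{equation}\label{ynext}
y_{j+1}=\gamma(y_j)d_{j+1}+O(u).
\end{equation}

3. {\it Two matrices with the same transforms.} We construct two diagonals $d$ and $d'$ recursively, so that the two runs have the same $\widehat H_j$ in case (H) and the same $y_j$ in case (G). This holds for $j=1$. Suppose that it holds for some $j<m$, take $y_j$ from the first run, and let $d_{j+1}$ range over the floating-point numbers in
$$
I_j=[\,\eta/\gamma(y_j),\ \eta/\gamma(y_j)+h\,].
$$
In both runs (\ref{ynext}) gives $y_{j+1}=\eta+O(u)$, with a constant that does not depend on $j$. The same estimate at the preceding stage shows that $I_j\subset[1-2/n,1+2/n]$.

As $d_{j+1}$ ranges over $I_j$, the matrix $\widehat H_{j+1}$ in case (H), or $Z_j$ in case (G), varies by $O(u)$. In the second case this follows from $c_2h=O(u)$. Its entries lie in $u\mathbb Z$, so it takes at most $C_0$ values, where $C_0$ is a constant. Since $h/u=\sqrt n$ is large, $I_j$ contains $C_0+1$ floating-point numbers at mutual distances at least $h/(2C_0)$. Two of them give the same matrix, and we take these as $d_{j+1}<d'_{j+1}$.

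We obtain matrices $A$ and $A'$ with identical computed transforms in the first $m$ stages, and with
\begin{equation}\label{gap}
d'_j-d_j\ge ch,\qquad j=2,\dots,m .
\end{equation}

4. {\it The error.} Let $k$ be the first step of stage $m+1$. The matrix $Q_k$ defined by the computed generators is the same for $A$ and $A'$, and only its first row is nonzero in the columns before $k$. Consider the positions occupied in $A^{-1}$ by $T^{-1}(m+1:n,2:m)$. By (\ref{proj}), the two computed matrices have there the blocks $g\omega^T$ and $g'\omega^T$, with the same vector $\omega$. By (\ref{Tinv}), the exact blocks are $\alpha\zeta^T$ and $\alpha\zeta'^T$, where
$$
\alpha_i=(-1)^i,\qquad\zeta_j=\frac{(-1)^j}{d_j\cdots d_m},\qquad\zeta'_j=\theta_j\zeta_j,\qquad\theta_j=\prod_{l=j}^m\frac{d_l}{d'_l}.
$$
The numbers $|\zeta_j|$ and $\theta_j$ lie between two positive constants, and (\ref{gap}) gives $\theta_{j+1}-\theta_j\ge ch$. Hence, for every real $t$, at least $m/4$ indices satisfy $|\theta_j-t|\ge chn$. So the sine of the angle between the lines spanned by $\zeta$ and $\zeta'$ is at least $chn$.

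It follows that one of the two vectors, say $\zeta$, has distance at least $chn\sqrt n$ from the span of $\omega$. Then
$$
\|\alpha\zeta^T-g\omega^T\|\ge\|\alpha\|\cdot chn\sqrt n\ge chn^2 .
$$
Since $\|\gr(A^{-1})\|\le Cn$ by Lemma \ref{trunc}, we get $\err\ge chn=cun^{3/2}$. $\hfill\Box$

{\bf Example 2.} For the LU algorithm a single rounding suffices. Let $n\ge3$, $K=2^n$, $N=2n+3$, and assume $uK^2\le1/2$. Let $L$ be unit lower triangular, with
\begin{gather*}
L(k+1,k)=-1\quad(1\le k<N),\\
L(k+2,k)=-1\quad(k=1,3,\dots,2n-1),\qquad L(N,N-2)=1,
\end{gather*}
and with zeros elsewhere below the diagonal. Define the pentadiagonal matrix
$$
A_\eps=L\diag(x_k)L^T,\qquad x_k=(-1)^k\ \ (k\le N-2),\quad x_{N-1}=1+\eps,\quad x_N=1/K .
$$

\begin{theorem}\label{lowLU}
Let $2\le r<N$ and $\eps=uK/2$. Gaussian elimination on $A_\eps$ commits no rounding error, its multipliers belong to $\{0,\pm1\}$, and $\|L\|\,\|R\|\le12\|A_\eps\|$. Moreover $K\le\kappa\le60K$, and the LU algorithm has
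$$
\err\ge uK^2/13 .
$$
\end{theorem}

{\em Proof.} Every entry of $A_\eps$ and of its Schur complements is a sum of at most three of the numbers $\pm1$, $\pm(1+\eps)$, $1/K$. It is thus a multiple of the power of two $\eps\ge4u$, of modulus less than $4$, and so it is a floating-point number. Hence the elimination is exact. Also $\|L\|\le3$, $\|R\|\le4$ and $1\le\|A_\eps\|\le10$.

The symmetric matrix $B=A_0^{-1}$ satisfies, for $j\ge k$,
$$
B(k,j)=\delta_{kj}/x_k-L(k+1,k)B(k+1,j)-L(k+2,k)B(k+2,j).
$$
By descending induction its trailing $2\times2$ block is $\left[\begin{smallmatrix}K+1&K\\K&K\end{smallmatrix}\right]$, and its other entries with $i\le j$ are
$$
B(i,j)=\begin{cases}0,&j\mbox{ odd},\\1,&j\mbox{ even},\ i=j,\\2^{\lfloor(j-1-i)/2\rfloor},&j\mbox{ even},\ i<j.\end{cases}
$$
All row sums of $B$ are at most $5K$. Furthermore,
$$
A_\eps^{-1}=B-\frac{\eps}{1+\eps}zz^T,\qquad z=L^{-T}e_{N-1}.
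$$
Here $z_N=0$, $z_{N-1}=1$ and $z_i=2^{\lfloor(N-2-i)/2\rfloor}$ for $i\le N-2$. So $z_1=K$ and $\|z\|^2\le2K^2$. As $\eps K\le1/4$, the matrix $|A_\eps^{-1}|$ has norm at most $6K$. This bounds both $\|A_\eps^{-1}\|$ and $\|\gr(A_\eps^{-1})\|$. Together with $A_\eps^{-1}(N,N)=K$ it gives the bounds on $\kappa$.

Now follow (\ref{rec}) for $A_\eps$. We get $p(N)=K$ and $V_{N-1}=[\,K\ \ K\,]$. The numerator of $p(N-1)$ is $[\,1+K+\eps K\ \ \ K+\eps K\,]$, and it is computed exactly. Its quotient by $1+\eps$ is
$$
\Big[\,K+1-\frac{\eps}{1+\eps}\quad K\,\Big].
$$
The floating-point numbers in $[K,2K]$ have spacing $2uK=4\eps$. So this row is rounded to $[\,K+1\ \ K\,]$, which is its value for $\eps=0$. (Multiplication by the rounded reciprocal $1-\eps$ gives the same result.)

The remaining steps do not involve $\eps$. They operate on integers of modulus at most $3K$ and are exact. Thus $\widehat X=\gr(B)$. The error in the entry $(1,1)$ is $\eps K^2/(1+\eps)$, and therefore $\err\ge\eps K/(6(1+\eps))\ge uK^2/13$. $\hfill\Box$

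In IEEE double precision we may take $n=26$. The matrix has size $55$, and $u\kappa<5\cdot10^{-7}$. The entry $(1,1)$ of its inverse is about $-1.7\cdot10^7$, whereas the algorithm returns $0$, and $\err\ge1/26$. Partial pivoting would make no interchange. Ordinary substitution with the same factors would give each column of the inverse with a relative error $O(u\kappa)$.

By (\ref{Qlu}), the exact $t_k$ is the diagonal block $A^{-1}(J_k,J_k)$, and (\ref{rec}) is the recurrence of \cite{TFC,ET} for a band matrix. The example therefore also shows that selected inversion can lose a second factor $\kappa$ after an exact factorization with bounded growth.

\section{Conclusions and future work}

For two-sided band matrices, the errors of both algorithms of \cite{BE} admit bounds independent of the matrix size. For $r\ge2$ the sharp orders are $u\kappa^{3/2}$ for the QR implementations (H) and (G), and $u\kappa^2$ for LU with bounded growth. These losses are not caused by the conditioning of the problem, which is at most $C\kappa$ by Lemma \ref{cond}. The order $u\kappa$ is recovered in the cases covered by Theorem \ref{tri} and Corollaries \ref{extra} and \ref{spd}, and by Corollary \ref{growth} for $r=1$.

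In Example 1 the size is proportional to $\kappa$, and we have not shown that the factor $\sqrt N$ in Theorem \ref{upQR} is necessary when $N$ is much smaller than $\kappa$. We have also not treated one-sided band matrices. It remains open whether an adaptive choice of the orthogonal transforms gives the order $u\kappa$ for every $r$ without extra precision.

\end{document}
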